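\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\mc}{\mathcal}

\title{A Short Proof of the Posterior Moment Formulas\\ for Interventional Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bars for a causal effect must reflect uncertainty about both an outcome regression and the distribution over which it is averaged. The \textsc{IMPspec} model of Dance, Orbanz and Gretton captures both with Gaussian processes, and their main theorem gives its posterior mean and variance in closed form. In this work, we give a short, elementary proof of that theorem. The idea is to write the causal effect as a weighted sum of $n$ values of the outcome regression, plus an uncorrelated remainder whose variance is read off from Parseval's identity. The formulas then follow from those of ordinary Gaussian process regression, without covariance operators or Hilbert--Schmidt and trace-class arguments. The proof does not need characteristic kernels. It also gives the full posterior covariance and the exact posterior law at each point.
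\end{abstract}

\section{Introduction}

An estimated dose-response curve is of limited use to a clinician or a policy analyst who cannot tell where it is reliable. Assessing this from observational data is a two-stage problem. The curve is an average of one unknown object, an outcome regression, with respect to another, a conditional distribution, and errors in both affect the result.

\citet{singh2024} estimate both objects by kernel ridge regression, and \citet{chau2021} model both with Gaussian processes (GPs). More recently, \citet{dance2026} proposed \textsc{IMPspec}, which assigns independent GP priors to the outcome regression and to the spectral coordinates of a conditional mean embedding. Their main result (Theorem~4.1 there) expresses the posterior mean and variance of the causal effect through $n\times n$ matrices. Their credible intervals and calibration procedure are built on it.

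The existing proof is considerably heavier than the statement. It factorizes the posterior by a disintegration argument that uses injectivity of the feature maps. It then conditions on the embedding, a random element of a Hilbert space, and averages quadratic forms in that element. This requires identifying a covariance operator and justifying exchanges of expectations with infinite series, a Hilbert--Schmidt inner product and an operator trace. We know of no other proof.

\paragraph{Our Contributions}
We prove the theorem by comparing the causal effect directly with the scalar outcome regression. This yields an identity between their moments (Proposition~\ref{prop:key}), whose proof is a finite orthogonality calculation followed by one tail bound. The theorem is obtained by inserting the textbook GP regression formulas into the identity. The same argument covers the covariance between different inputs, and explains how the variance depends on the spectral measure. Complete proofs are in Appendix~\ref{app:proofs}, and they use no result of \citet{dance2026}.

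\section{Background}\label{sec:background}

\subsection{Interventional Functions and Spectral Features}

Back-door and front-door adjustment lead to causal targets of the form
\[
\gamma(w,z)=\int g(w,v)\,\mathbb P_{V|Z}(dv\mid z),
\]
where $g$ is the regression function of a real outcome $Y$ on $(W,V)$. Let $k_W,k_V,k_Z$ be positive semidefinite kernels. We write $\mc H_W,\mc H_V$ for the reproducing kernel Hilbert spaces of the first two, and $\psi_W,\psi_V$ for their canonical feature maps.

Let $(\lambda_i,\phi_i)_{i\ge1}$ be the Mercer eigensystem of $k_V$ for a finite \emph{spectral measure} $\nu$. Thus the $\phi_i$ are orthonormal in $L^2(\nu)$, the $\sqrt{\lambda_i}\,\phi_i$ form an orthonormal basis of $\mc H_V$, and $\tau:=\sum_i\lambda_i<\infty$ (see Appendix~\ref{app:assumptions}). Expanding $\psi_V(v)$ in this basis with the reproducing property gives
\begin{equation}\label{eq:mercer}
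\psi_V(v)=\sum_i\lambda_i\phi_i(v)\,\phi_i,\qquad
k_V(v,v')=\sum_i\lambda_i\phi_i(v)\phi_i(v'),\qquad
\int k_V(v,v)\,d\nu(v)=\tau .
\end{equation}

\subsection{The IMPspec Model}

The prior of \citet{dance2026} consists of independent processes $f,\mu_1,\mu_2,\dots$. Here $f$ is a centered GP indexed by $\mc H_W\otimes\mc H_V$ with covariance $\langle h,h'\rangle$, and each $\mu_i\sim\GP(0,k_Z)$. The outcome regression, the embedding and the causal effect are modeled as
\begin{equation}\label{eq:model}
g(w,v)=f\big(\psi_W(w)\otimes\psi_V(v)\big),\quad
\mu(z)=\sum_i\lambda_i\mu_i(z)\,\phi_i,\quad
\gamma(w,z)=f\big(\psi_W(w)\otimes\mu(z)\big).
\end{equation}

Fix data $\mc X^n=\{(Y_j,W_j,V_j,Z_j)\}_{j=1}^n$. The model treats $Y_j$ as an observation of $g(W_j,V_j)$, and $\phi_i(V_j)$ as an observation of $\mu_i(Z_j)$, with independent Gaussian errors of variances $\sigma^2$ and $\eta^2$. Up to constants, this surrogate likelihood has the factors
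\begin{equation}\label{eq:lik}
\ell_0=\exp\Big\{-\frac1{2\sigma^2}\sum_{j}\big(Y_j-g(W_j,V_j)\big)^2\Big\},\qquad
\ell_i=\exp\Big\{-\frac1{2\eta^2}\sum_{j}\big(\phi_i(V_j)-\mu_i(Z_j)\big)^2\Big\}.
\end{equation}
The posterior $\Pi$ is given by Bayes' rule: we reweight the prior by $\ell_0\ell_1\cdots\ell_N$, normalize, and let $N\to\infty$ (see Appendix~\ref{app:posterior}). \emph{From here on, $\E$, $\Var$ and $\Cov$ are taken under $\Pi$, that is, given $\mc X^n$.}

\subsection{GP Regression Weights}

For $X\in\{W,V,Z\}$, let $K_X$ be the Gram matrix and $\bm k_X(x)=[k_X(x,X_j)]_{j=1}^n$. With $\odot$ denoting the entrywise product and $\bm Y=[Y_j]_{j=1}^n$, define
\begin{align*}
D(w)&=\operatorname{diag}(\bm k_W(w)), & M&=(K_W\odot K_V+\sigma^2I)^{-1},\\
\bm\alpha(w)&=D(w)M\bm Y, & A(w,w')&=D(w)MD(w'),\\
\bm\beta(z)&=(K_Z+\eta^2I)^{-1}\bm k_Z(z), & \hat k(z,z')&=k_Z(z,z')-\bm k_Z(z)^\top\bm\beta(z').
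\end{align*}
We also set $\tilde K_V=\int\bm k_V(v)\bm k_V(v)^\top d\nu(v)$. This is finite by \eqref{eq:mercer}, since $k_V(v,V_j)^2\le k_V(v,v)k_V(V_j,V_j)$.

\section{From Interventional Processes to Scalar Regression}\label{sec:idea}

In \eqref{eq:model}, $g$ and $\gamma$ differ only in that the coordinates $\phi_i(v)$ are replaced by $\mu_i(z)$. They therefore have expansions with the \emph{same} random coefficients:
\[
g(w,v)=\sum_i\phi_i(v)F_i(w),\qquad \gamma(w,z)=\sum_i\mu_i(z)F_i(w),\qquad
F_i(w):=f\big(\psi_W(w)\otimes\lambda_i\phi_i\big).
\]
Under the posterior, $\mu_i(z)$ equals $\sum_j\beta_j(z)\phi_i(V_j)$ plus independent noise. Neither the weights $\beta_j(z)$ nor the noise variance $\hat k(z,z)$ depends on $i$. Since the weights are shared, their contribution to $\gamma$ collapses to
\begin{equation}\label{eq:Q}
Q(w,z):=\sum_{j=1}^n\beta_j(z)\,g(w,V_j).
\end{equation}
Since the noise variance is shared, the remainder has variance $\hat k(z,z)\,\E\sum_iF_i(w)^2$. By Parseval's identity, $\sum_iF_i(w)^2=\int g(w,v)^2d\nu(v)$. Both parts are thus expressed through $g$, and the moments of the $F_i$ never have to be computed. The precise statement is as follows.

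\begin{proposition}[Reduction to the outcome regression]\label{prop:key}
Under Assumption~\ref{ass}, $\gamma(w,z)\in L^2(\Pi)$ for all $(w,z)$, and
\begin{align}
\E\,\gamma(w,z)&=\E\,Q(w,z),\label{eq:key1}\\
\Cov\big(\gamma(w,z),\gamma(w',z')\big)&=\Cov\big(Q(w,z),Q(w',z')\big)
+\hat k(z,z')\int\E\big[g(w,v)g(w',v)\big]\,d\nu(v).\label{eq:key2}
\end{align}
\end{proposition}

\section{Posterior Inference}\label{sec:posterior}

\subsection{Closed-Form Posterior Moments}

The right-hand sides of \eqref{eq:key1}--\eqref{eq:key2} involve only the GP regression of $Y$ on $(W,V)$. Evaluating them gives the main theorem.

\begin{theorem}[\citealp{dance2026}]\label{thm:main}
Under Assumption~\ref{ass}, the posterior moments of $\gamma$ are
\[
\E\,\gamma(w,z)=\bm\beta(z)^\top K_V\bm\alpha(w),\qquad
\Cov\big(\gamma(w,z),\gamma(w',z')\big)=S_1+S_2+S_3,
\]
where
\begin{align*}
S_1&=\bm\beta(z)^\top K_V\big(k_W(w,w')I-A(w,w')K_V\big)\bm\beta(z'),\\
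S_2&=\hat k(z,z')\Tr\big[\tilde K_V\big(\bm\alpha(w)\bm\alpha(w')^\top-A(w,w')\big)\big],\\
S_3&=\tau\,\hat k(z,z')\,k_W(w,w').
\end{align*}
\end{theorem}

Taking $(w',z')=(w,z)$ gives Theorem~4.1 of \citet{dance2026}, whose $A(w)$ is our $A(w,w)$. The general case is the covariance formula that they derive separately for incremental effects. The term $S_1$ is the covariance of $Q$, and $S_2+S_3$ is the integral term in \eqref{eq:key2}.

\subsection{The Posterior Law and the Role of the Spectral Measure}

Given $f$, the remainder $\gamma-Q$ is Gaussian. The decomposition therefore determines more than two moments.

\begin{corollary}[Exact pointwise posterior]\label{cor:law}
Under Assumption~\ref{ass}, let $\zeta\sim\mc N(0,1)$ be independent of $f$. Then, under the posterior,
\[
\gamma(w,z)\overset{d}{=}Q(w,z)+\zeta\,\hat k(z,z)^{1/2}\,\|g(w,\cdot)\|_{L^2(\nu)} .
\]
\end{corollary}

Proposition~\ref{prop:key} also shows what tuning $\nu$ can achieve in calibration. For fixed kernels and noise variances, $S_1$, $\hat k$ and $s_w(v):=\E\,g(w,v)^2$ do not depend on $\nu$. Hence
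\[
\Var\gamma(w,z)=S_1+\hat k(z,z)\int s_w\,d\nu
\]
is affine in $\nu$. For any admissible probability measure $\nu$, it lies between $S_1+\hat k(z,z)\inf s_w$ and $S_1+\hat k(z,z)\sup s_w$.

\section{Related Work}

\paragraph{Gaussian Processes for Causal Functions}
The model and Theorem~\ref{thm:main} are due to \citet{dance2026}. Our proof starts from the same scalar GP posteriors as theirs. They too use $L^2$ truncation and orthonormality of the $\phi_i$, in the course of computing the covariance operator of $\mu(z)$. What we add is the reduction \eqref{eq:key1}--\eqref{eq:key2}, which removes that operator and the calculations built on it.

The process $Q$ is a version of the \textsc{IMP} construction of \citet{chau2021}, which pairs a GP outcome model with a plug-in embedding. For their \textsc{BayesIMP} model, they interpret the variance as one term for each stage plus an interaction. \citet{martinez2022} carry those formulas over to off-policy evaluation. Both works use priors different from \eqref{eq:model}. \citet{zhang2026} treat instrumental and proximal settings with plug-in embeddings.

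\paragraph{Moments of Random Linear Functionals}
The tools we use are classical. Means and variances of inner products of finite-dimensional random vectors are studied by \citet{brown1977}. Obtaining the moments of an integral or a weighted sum from a GP posterior is the principle of Bayesian quadrature \citep{ohagan1991}. Under the prior, the series for $g(w,\cdot)$ in Section~\ref{sec:idea} is its Karhunen--Lo\`eve expansion. Lemma~\ref{lem:gp} is standard \citep[Section~2.2]{rasmussen2006}, and we prove it by the independent-residual argument found, for example, in \citet{wilson2021}.

\section{Discussion}

\paragraph{Conclusion}
The \textsc{IMPspec} moments have a closed form because all spectral coordinates share the same regression weights and the same posterior covariance. These two facts reduce the interventional process to a scalar GP regression.

\paragraph{Limitations and Future Work}
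Like the original theorem, our results describe the posterior under the surrogate likelihood \eqref{eq:lik}, and do not establish frequentist coverage. Corollary~\ref{cor:law} allows credible intervals to be simulated without Gaussian moment matching. We have not tested whether this improves calibration.

\section*{Impact Statement}
This paper simplifies the analysis of an existing method. Causal conclusions drawn with that method still rest on its identification and modeling assumptions.

\begin{thebibliography}{9}

\bibitem[Brown and Rutemiller(1977)]{brown1977}
G.~G. Brown and H.~C. Rutemiller.
Means and variances of stochastic vector products with applications to random linear models.
\emph{Management Science}, 24(2), 1977.

\bibitem[Chau et~al.(2021)]{chau2021}
S.~L. Chau, J.-F. Ton, J.~Gonz\'alez, Y.~W. Teh, and D.~Sejdinovic.
BayesIMP: Uncertainty quantification for causal data fusion.
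In \emph{NeurIPS}, 2021. arXiv:2106.03477.

\bibitem[Dance et~al.(2026)]{dance2026}
H.~Dance, P.~Orbanz, and A.~Gretton.
Interventional processes for causal uncertainty quantification.
In \emph{ICML}, 2026. arXiv:2410.14483, first posted October 2024.

\bibitem[Martinez-Taboada and Sejdinovic(2022)]{martinez2022}
D.~Martinez-Taboada and D.~Sejdinovic.
Bayesian counterfactual mean embeddings and off-policy evaluation.
arXiv:2211.01518, 2022.

\bibitem[O'Hagan(1991)]{ohagan1991}
A.~O'Hagan.
Bayes--Hermite quadrature.
\emph{Journal of Statistical Planning and Inference}, 29(3), 1991.

\bibitem[Rasmussen and Williams(2006)]{rasmussen2006}
C.~E. Rasmussen and C.~K.~I. Williams.
\emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem[Singh et~al.(2024)]{singh2024}
R.~Singh, L.~Xu, and A.~Gretton.
Kernel methods for causal functions: dose, heterogeneous and incremental response curves.
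\emph{Biometrika}, 111(2), 2024.

\bibitem[Wilson et~al.(2021)]{wilson2021}
J.~T. Wilson, V.~Borovitskiy, A.~Terenin, P.~Mostowsky, and M.~P. Deisenroth.
Pathwise conditioning of Gaussian processes.
\emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Y.~Zhang, K.~Muandet, D.~Sejdinovic, E.~Fong, and S.~L. Chau.
Instrumental and proximal causal inference with Gaussian processes.
In \emph{UAI}, 2026. arXiv:2603.02159.

\end{thebibliography}

\appendix

\section{Additional Details}

\subsection{Mathematical Assumptions}\label{app:assumptions}

\begin{assumption}\label{ass}
The variances $\sigma^2,\eta^2$ are positive, $\mc H_W$ is separable, and $\nu$ is finite. There is a finite or infinite sequence $(\lambda_i,\phi_i)$ with $\lambda_i>0$ and $\sum_i\lambda_i<\infty$, such that the $\phi_i$ are measurable and orthonormal in $L^2(\nu)$, and $(\sqrt{\lambda_i}\,\phi_i)$ is an orthonormal basis of $\mc H_V$.
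\end{assumption}

\begin{remark}
This holds in the setting of \citet[Appendix~A.1]{dance2026}. The eigensystem is part of their Mercer assumption, and $\mc H_W$ is separable because their $k_W$ is continuous on a separable space. We do not otherwise need the kernels to be continuous, bounded or characteristic.
\end{remark}

\begin{remark}
For \eqref{eq:model} to define a random variable, $f(h)$ must be jointly measurable in $h$ and the sample point. We fix any such version. To obtain one, take an orthonormal basis $(b_k)$ of $\mc H_W\otimes\mc H_V$ and use $\sum_k\langle h,b_k\rangle f(b_k)$, set to zero where it diverges. For each $h$, the terms are independent and centered with summable variances, so the series converges almost surely to its $L^2$ limit $f(h)$. We likewise set $\mu(z)=0$ where its series diverges.
\end{remark}

\subsection{The Posterior as a Conditional Law}\label{app:posterior}

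Step 1 below shows that Bayes' rule gives the product of the posteriors of the individual regressions. This is also the posterior obtained by \citet{dance2026}. Their additional factors, for $Z$ and for $W$ given $(V,Z)$, involve neither $f$ nor the $\mu_i$, and cancel on normalization.

Conditioning on all the regressions at once gives the same answer. With the inputs fixed, the pairs consisting of a process and its $n$ noisy observations are independent. The product of their Bayes posteriors therefore satisfies the defining identity of a conditional law on rectangles involving finitely many pairs, and these rectangles form a generating $\pi$-system. Our $\Pi$ is this conditional law, evaluated at the observed values $Y_j$ and $\phi_i(V_j)$.

\section{Mathematical Results and Proofs}\label{app:proofs}

\subsection{Auxiliary Result}

We need only the usual GP regression formula, which we prove for completeness.

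\begin{lemma}[GP regression]\label{lem:gp}
Let $x\sim\GP(0,k)$ on any set. Fix points $t_1,\dots,t_n$, a vector $\bm y\in\mathbb R^n$ and $s>0$. Put $\bm k(t)=[k(t,t_j)]_j$ and $B=([k(t_j,t_l)]_{j,l}+s^2I)^{-1}$. After reweighting by $\exp\{-\sum_j(y_j-x(t_j))^2/(2s^2)\}$ and normalizing, $x$ is a GP with mean $\bm k(t)^\top B\bm y$ and covariance $k(t,t')-\bm k(t)^\top B\bm k(t')$.
\end{lemma}

\begin{proof}
Let $\bm O=[x(t_j)]_j+\bm\varepsilon$, with $\bm\varepsilon\sim\mc N(0,s^2I)$ independent of $x$. The centered process $x(t)-\bm k(t)^\top B\bm O$ has the stated covariance. It is jointly Gaussian with $\bm O$ and uncorrelated with it, hence independent of it. So the stated GP is a conditional law of $x$ given $\bm O=\bm y$. By Bayes' rule, so is the reweighted law. The finite-dimensional marginals of both are weakly continuous in $\bm y$, and $\bm O$ has a positive density, so they agree for every $\bm y$.
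\end{proof}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\textbf{Step 1: The posterior.}
Write the prior as $\bigotimes_{i\ge0}P_i$, where $P_0$ governs $f$ and $P_i$ governs $\mu_i$. Each $\ell_i\in(0,1]$ depends only on the $i$th component. Reweighting by $\ell_0\cdots\ell_N$ therefore replaces $P_i$ by $d\Pi_i=\ell_i\,dP_i/\int\ell_i\,dP_i$ for $i\le N$, and leaves the other factors unchanged. The joint law of any finite set of components is thus eventually constant in $N$, and $\Pi=\bigotimes_{i\ge0}\Pi_i$. Since $\ell_0\le1$, we have $\Pi_0\le CP_0$ with $C=1/\int\ell_0\,dP_0$. In particular, every $f(h)$ lies in $L^2(\Pi)$.

By Lemma~\ref{lem:gp}, under $\Pi$,
\begin{equation}\label{eq:mu}
\mu_i(z)=\sum_{j=1}^n\beta_j(z)\phi_i(V_j)+r_i(z),\qquad r_i\sim\GP(0,\hat k),
\end{equation}
where $f,r_1,r_2,\dots$ are independent.

\medskip\noindent
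\textbf{Step 2: The identity for finite sums.}
With $F_i(w)=f(\psi_W(w)\otimes\lambda_i\phi_i)$, put
\[
g_N(w,v)=\sum_{i\le N}\phi_i(v)F_i(w),\qquad
\gamma_N(w,z)=\sum_{i\le N}\mu_i(z)F_i(w),
\]
and define $Q_N$ from $g_N$ as in \eqref{eq:Q}. By \eqref{eq:mu},
\begin{equation}\label{eq:split}
\gamma_N(w,z)=Q_N(w,z)+\sum_{i\le N}r_i(z)F_i(w).
\end{equation}
Now $Q_N$ and the $F_i$ are functions of $f$, while each $r_i$ is centered and independent of $f$ and of the other $r_l$. Hence $\E\gamma_N=\E Q_N$, and all cross terms in the covariance vanish:
\begin{align*}
\Cov\big(\gamma_N(w,z),\gamma_N(w',z')\big)&-\Cov\big(Q_N(w,z),Q_N(w',z')\big)\\
&=\hat k(z,z')\sum_{i\le N}\E\big[F_i(w)F_i(w')\big]\\
&=\hat k(z,z')\int\E\big[g_N(w,v)g_N(w',v)\big]\,d\nu(v).
\end{align*}
The last equality is orthonormality of the $\phi_i$ in $L^2(\nu)$. This proves \eqref{eq:key1}--\eqref{eq:key2} for $(\gamma_N,Q_N,g_N)$.

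\medskip\noindent
\textbf{Step 3: The limit.}
For every real sequence $(a_i)$ with $\sum_i\lambda_ia_i^2<\infty$,
\begin{equation}\label{eq:tail}
\E\Big[\Big(f\Big(\psi_W(w)\otimes\sum_i\lambda_ia_i\phi_i\Big)-\sum_{i\le N}a_iF_i(w)\Big)^2\Big]
\le C\,k_W(w,w)\sum_{i>N}\lambda_ia_i^2 .
\end{equation}
Indeed, $f$ has prior covariance $\langle h,h'\rangle$, so the corresponding prior expectation equals
\[
\Big\|\psi_W(w)\otimes\sum_{i>N}\lambda_ia_i\phi_i\Big\|^2=k_W(w,w)\sum_{i>N}\lambda_ia_i^2,
\]
and $\Pi_0\le CP_0$.

First take $a_i=\phi_i(v)$ and use \eqref{eq:mercer}. At $v=V_1,\dots,V_n$, the bound gives $Q_N(w,z)\to Q(w,z)$ in $L^2(\Pi)$. Integrated over $v$, it gives $g_N(w,\cdot)\to g(w,\cdot)$ in $L^2(\Pi\otimes\nu)$, because $\sum_{i>N}\lambda_i\to0$.

Next take $a_i=\mu_i(z)$. By \eqref{eq:mu} and \eqref{eq:mercer},
\[
\sum_i\lambda_i\,\E\big[\mu_i(z)^2\big]=\bm\beta(z)^\top K_V\bm\beta(z)+\tau\,\hat k(z,z)<\infty,
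\]
so $\sum_i\lambda_ia_i^2<\infty$ almost surely. This sequence is independent of $f$, so by Tonelli's theorem we may integrate \eqref{eq:tail} over its law. The right side becomes a multiple of the tail of the convergent series above, and $\gamma_N(w,z)\to\gamma(w,z)$ in $L^2(\Pi)$.

Means and inner products are continuous under $L^2$ convergence, so the identities of Step 2 pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The prior of $g$ is a centered GP with kernel $k_W(w,w')k_V(v,v')$. Its vector of covariances with the training inputs is $D(w)\bm k_V(v)$, so Lemma~\ref{lem:gp} gives
\begin{align*}
\E\,g(w,v)&=\bm k_V(v)^\top\bm\alpha(w),\\
\Cov\big(g(w,v),g(w',v')\big)&=k_W(w,w')k_V(v,v')-\bm k_V(v)^\top A(w,w')\bm k_V(v').
\end{align*}
Summing over the points $V_j$ with the weights in \eqref{eq:Q} shows that $Q$ has mean $\bm\beta(z)^\top K_V\bm\alpha(w)$ and covariance $S_1$. The same two formulas give
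\[
\E\big[g(w,v)g(w',v)\big]=\bm k_V(v)^\top\big(\bm\alpha(w)\bm\alpha(w')^\top-A(w,w')\big)\bm k_V(v)+k_W(w,w')k_V(v,v).
\]
Integrate against $\nu$ and multiply by $\hat k(z,z')$. The first term becomes $S_2$ by the definition of $\tilde K_V$, and the second becomes $S_3$ by \eqref{eq:mercer}. Proposition~\ref{prop:key} now gives the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Given $f$, the sum in \eqref{eq:split} is a centered Gaussian with variance $\hat k(z,z)\sum_{i\le N}F_i(w)^2=\hat k(z,z)\|g_N(w,\cdot)\|_{L^2(\nu)}^2$. Hence
\[
\gamma_N(w,z)\overset{d}{=}Q_N(w,z)+\zeta\,\hat k(z,z)^{1/2}\,\|g_N(w,\cdot)\|_{L^2(\nu)}.
\]
By Step 3 and the triangle inequality in $L^2(\nu)$, each side converges in mean square to the corresponding side of the claim.
\end{proof}

\end{document}
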